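# A Short Proof of Convergence and Active-Set Identification for Strictly Complementary Second-Order Cone Quadratic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goldberg and Leyffer proposed a projected-gradient phase for minimizing a convex quadratic over a product of second-order cones. They stated that it converges and identifies the active cones in finitely many iterations, provided that every minimizer is strictly complementary. We give a short, self-contained proof, assuming that a minimizer exists. The hypothesis forces the minimizer to be unique, so convergence follows from descent and identification follows from continuity. The proof covers exact Cauchy steps, backtracking, and their combination. It uses two conditions that are missing from the printed statement: the line search may pass the Cauchy point only with sufficient decrease, and the positive working-set tolerance must be below the slack of every inactive cone. Two-variable examples show that neither condition can be dropped.

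**Keywords: Second-Order Cone, Gradient Projection, Cauchy Point, Strict Complementarity.**

**AMS-MSC2010: 90C20, 90C25, 65K05**

## 1 Introduction

Active-set methods can exploit a good starting point, which makes them attractive when many related problems must be solved. For bound constraints, a standard design uses gradient projection to guess the active constraints and a faster method on the guessed face [2, 10]. Goldberg and Leyffer [8] carried this design over to second-order cones. Their main theoretical result, [8, Proposition 1], concerns the convergence of the first phase and the correctness of its guess. We give a simpler proof of that result, after two necessary corrections.

Write $w=(\bar w,w_n)\in\mathbb R^{n-1}\times\mathbb R$ and let $\mathcal Q_n=\{w \mid \|\bar w\|\le w_n\}$, so that $\mathcal Q_1=\mathbb R_+$. Split $z\in\mathbb R^N$ into blocks $z[\ell]\in\mathbb R^{n_\ell}$, $\ell=1,\dots,m$. For a symmetric positive semidefinite matrix $G$, the problem is

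$$\min\ q(z)\equiv g^Tz+\tfrac12 z^TGz\qquad\text{subject to}\qquad z\in\mathcal Q\equiv\mathcal Q_{n_1}\times\cdots\times\mathcal Q_{n_m}. \tag{1}$$

Let $P$ denote Euclidean projection onto $\mathcal Q$. A point $z$ solves (1) if and only if $z=P(z-\nabla q(z))$, or equivalently

$$z\in\mathcal Q,\qquad \nu\equiv\nabla q(z)\in\mathcal Q,\qquad z^T\nu=0. \tag{2}$$

The minimizer $z$ is *strictly complementary* if $z+\nu$ lies in the interior of $\mathcal Q$ [1].

The slack of cone $\ell$ is $c_\ell(z)=z[\ell]_{n_\ell}-\|\overline{z[\ell]}\|$. For feasible $z$ and a fixed tolerance $\epsilon>0$, the active and working sets of [8] are

$$\begin{aligned}
\mathcal A(z)&=\{\ell\mid c_\ell(z)=0\}, &\qquad \mathcal A_0(z)&=\{\ell\mid z[\ell]_{n_\ell}=0\},\\
\mathcal W(z)&=\{\ell\mid c_\ell(z)\le\epsilon\}, & \mathcal W_0(z)&=\{\ell\mid z[\ell]_{n_\ell}\le\epsilon\},
\end{aligned}$$

together with $\mathcal A_+=\mathcal A\setminus\mathcal A_0$ and $\mathcal W_+=\mathcal W\setminus\mathcal W_0$. The assertion of [8] is that, if every minimizer is strictly complementary, then the iterates $z^{(k)}$ converge to a minimizer $z^*$ and $\mathcal W(z^{(k)})=\mathcal A(z^*)$ for all large $k$.

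**Earlier Proofs.** The argument in [8] obtains convergence from Bertsekas [2], whose result concerns limit points of Armijo steps rather than Cauchy steps. It then argues for identification by contradiction, using tangent cones, multipliers, and a lemma of Calamai and Moré [4].

For convex objectives, convergence of the whole sequence was proved by Iusem [9] for Armijo steps and by Xiu, Wang, and Kong [12] for bounded exact steps. These results need no strict complementarity, but they are tied to their step rules. Identification without a tolerance was characterized by Burke and Moré [3]. The shortest proof of it that we know is due to Nutini, Schmidt, and Hare [11], for separable constraints, a strongly convex objective, and a constant step.

**Outline of the Proof.** We use three facts.

1. If (1) has a minimizer and every minimizer is strictly complementary, then there is only one. Hence no estimate of the distance to the solution set is needed.
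2. Near a nonoptimal point, $q$ decreases at a uniform rate on an initial piece of the projected path. Hence no such point is a limit point.
3. The working set is defined by a positive tolerance. Hence, if the tolerance is small enough, identification is just the continuity of $c_\ell$.

The only calculation is a concavity lemma behind the second fact. It is needed because the search may stop at or before the Cauchy point. Apart from (2) and standard properties of the projection, no outside result is used.

Several ideas here are borrowed. The limit-point argument follows the pattern of [2]. The concavity lemma, which we have not seen elsewhere, is the conic counterpart of an elementary property of boxes that underlies the generalized Cauchy point of Conn, Gould, and Toint [5]. The uniqueness argument adapts the linear programming device of moving to the boundary of an optimal face; see [7] for general uniqueness criteria. Identification by comparing slacks with a threshold is also well known [6].

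**Two Corrections.** As printed, [8, Proposition 1] is false, for two separate reasons (Appendix A). First, the pseudocode of the breakpoint search can jump over the Cauchy point without reducing $q$, and can then cycle. We allow such a jump only with sufficient decrease. Second, [8] bounds $\epsilon$ by the positive values of $z^*[\ell]_{n_\ell}$, whereas it must be bounded by the positive slacks $c_\ell(z^*)$. Our references to [8] are to the 2014 preprint; we have not compared the journal version.

**Outline.** Section 2 studies the projected path and specifies the line search. Section 3 proves the main result, and Section 4 concludes.

## 2 Gradient Projection on Second-Order Cones

The projection $P$ acts block by block, according to the standard formula

$$P_{\mathcal Q_n}(u)=\begin{cases}u & u\in\mathcal Q_n,\\ 0& u\in-\mathcal Q_n,\\ \tfrac12(\|\bar u\|+u_n)\,\big(\bar u/\|\bar u\|,\,1\big)& |u_n|<\|\bar u\|.\end{cases} \tag{3}$$

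For $y\in\mathcal Q$, $p\in\mathbb R^N$, and $t\ge0$, define

$$y(t)=P(y+tp),\qquad \psi(t)=p^T(y(t)-y).$$

Like every projection onto a closed convex set, $P$ satisfies $\|P(u)-P(v)\|^2\le(u-v)^T(P(u)-P(v))$. Consequently $y(t)$ is Lipschitz with constant $\|p\|$, the difference quotients of $\psi$ lie in $[0,\|p\|^2]$, and

$$\|y(t)-y\|^2\le t\,\psi(t). \tag{4}$$

### 2.1 Descent along the Projected Path

**Lemma 1.** *For $y\in\mathcal Q$ and $p\in\mathbb R^N$, the path $y(t)$ is smooth except at finitely many $t$, and $\psi$ is concave on $[0,\infty)$.*

*Proof.* Since $\psi$ is a sum over the blocks, we may assume that $\mathcal Q=\mathcal Q_n$. Put $u=y+tp$.

The values of $t$ with $u\in\mathcal Q_n$ form an initial interval, on which $\psi$ has the largest possible slope, $\|p\|^2$. If $u\in-\mathcal Q_n$ for some $t>0$, then $tp=u-y\in-\mathcal Q_n$. So $u$ stays in $-\mathcal Q_n$ from then on, and $\psi$ has the smallest possible slope, $0$. It therefore suffices to prove concavity on the open interval in between.

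There $s\equiv\|\bar u\|>|u_n|$, the path is smooth, and $s'=\bar p^T\bar u/s$. By (3),

$$\psi=\tfrac12(s+u_n)(s'+p_n)-p^Ty .$$

Because $s^2$ is quadratic in $t$, we have $ss'''=-3s's''$. Hence

$$\psi''=\tfrac32(s'+p_n)s''+\tfrac12(s+u_n)s'''=\frac{3s''}{2s}\,(p_ns-u_ns').$$

Here $s''\ge0$, since $s$ is convex. Substituting $tp=u-y$ in the last factor gives

$$t\,(p_ns-u_ns')=\frac{u_n}{s}\,\bar u^T\bar y-y_ns\ \le\ s\,(\|\bar y\|-y_n)\ \le\ 0 .$$

Thus $\psi''\le0$. $\square$

**Lemma 2.** *Let $\hat z\in\mathcal Q$ be nonoptimal for (1), and let $\hat p=-\nabla q(\hat z)$. There are $\delta\in(0,1)$ and a neighborhood $U$ of $(\hat z,\hat p)$ in $\mathcal Q\times\mathbb R^N$ such that, for all $(y,p)\in U$ and all $t\in(0,\delta)$ at which $y(t)$ is smooth,*

$$-\frac{d}{dt}\,q(y(t))\ \ge\ \tfrac12\psi'(t)\ \ge\ \delta. \tag{5}$$

*Proof.* Let $\chi$ be the value of $\psi(1)$ for the pair $(\hat z,\hat p)$. By (4), $\chi\ge\|P(\hat z+\hat p)-\hat z\|^2>0$. For any pair $(y,p)$ and any point of smoothness $t\in(0,1)$, Lemma 1 gives

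$$\psi'(t)\ \ge\ \frac{\psi(1)-\psi(t)}{1-t}\ \ge\ \psi(1)-t\|p\|^2,$$

and the chain rule gives

$$\Big|\frac{d}{dt}\,q(y(t))+\psi'(t)\Big|=\big|(\nabla q(y(t))+p)^Ty'(t)\big|\ \le\ \|\nabla q(y(t))+p\|\,\|p\|.$$

As $(y,p,t)\to(\hat z,\hat p,0)$, the first bound tends to $\chi$ and the second to $0$. Choose $U$ and $\delta\le\min\{\chi/4,1/2\}$ so that, on $U\times(0,\delta)$, the first is at least $\chi/2$ and the second is at most $\chi/4$. Then (5) holds. $\square$

Integrating (5), and recalling that $\psi$ is nondecreasing, we obtain for $(y,p)\in U$

$$q(y)-q(y(t))\ge\tfrac12\psi(t)\quad(0\le t\le\delta),\qquad\qquad \psi(t)\ge2\delta\min\{t,\delta\}\quad(t\ge0). \tag{6}$$

### 2.2 The Cauchy Point and the Line Search

Given $z\in\mathcal Q$, let $p=-\nabla q(z)$ and $z(t)=P(z+tp)$, and define

$$t_C=\sup\{T\ge0\mid q(z(t))\text{ is strictly decreasing on }[0,T]\}.$$

When $t_C$ is finite, it is the first local minimizer of $q$ along the path, and $z(t_C)$ is the *Cauchy point*. Fix constants $\beta\in(0,1)$ and $\sigma\in(0,\frac12]$.

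> **Algorithm 1** (one projected-gradient iteration from $z\in\mathcal Q$)
>
> 1. *Advance.* Choose a finite $\tau\ge0$ and set $y=z(\tau)$. If $\tau>t_C$, require
> $$q(y)\le q(z)-\sigma\,p^T(y-z). \tag{7}$$
> 2. *Backtrack.* Choose $\alpha_0\in[0,\infty]$ with $\tau+\alpha_0\ge t_C$. Try $\alpha=\beta^i\min\{\alpha_0,1\}$ for $i=0,1,\dots$ until $x=P(y+\alpha p)$ satisfies
> $$q(x)\le q(y)-\frac{\|x-y\|^2}{2\alpha}. \tag{8}$$
> If $\alpha_0=0$ or no trial succeeds, set $x=y$.
> 3. *Output* any $z^+\in\mathcal Q$ with $q(z^+)\le q(x)$.

The exact Cauchy step is the choice $\tau=t_C$, $\alpha_0=0$. Plain backtracking is the choice $\tau=0$, $\alpha_0=\infty$, and (8) is the test of [8, Algorithm 1].

The search in [8, Algorithm 2] visits the breakpoints $\tau_j$ at which a block of $z+tp$ leaves its cone or enters the opposite cone. We read it as a search along the path $z(t)$, as its accompanying text does. That is, the list starts at $0$, and only blocks whose projection remains zero are masked. The search halts at $\tau=\tau_j$ in one of two ways.

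- The slope of $q$ along the path is positive just after $\tau_j$. Then $\tau_j\ge t_C$, and the search returns $y$, which is the case $\alpha_0=0$.
- The objective is larger at $\tau_{j+1}$ than at $\tau_j$, or $\tau_{j+1}=\infty$. Then $\tau_{j+1}\ge t_C$, and the search backtracks with $\alpha_0=\tau_{j+1}-\tau_j$. If no cone is active at $y$ away from its vertex, it may minimize exactly over the segment instead. In that case $P(y+\alpha p)=z(\tau+\alpha)$, so Step 3 covers the result.

Thus (7) is the only requirement that we add. It is void when the search stops at the Cauchy point or on the segment containing it, which is the behavior that [8] describes. An implementation can enforce it by reverting to plain backtracking whenever (7) fails.

## 3 Convergence and Identification

Strict complementarity is used only in the following lemma.

**Lemma 3.** *Suppose that (1) has a minimizer and that every minimizer is strictly complementary. Then the minimizer $z^*$ is unique, and every level set of $q$ in $\mathcal Q$ is bounded.*

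*Proof.* Suppose that there are two minimizers. The quadratic $q$ is constant on the segment joining them, hence on the whole line. The direction $v$ of this line satisfies $v^TGv=0$, so $Gv=0$, and $\nu=\nabla q$ is constant on the line as well.

Since $\mathcal Q$ contains no line, the feasible part of this line has an endpoint $z$. Let $z'\ne z$ be another feasible point on it. Both are minimizers, so by (2) both $z[\ell]$ and $z'[\ell]$ lie in $F_\ell=\mathcal Q_{n_\ell}\cap\nu[\ell]^\perp$. Strict complementarity at $z$ leaves three cases.

- If $\nu[\ell]=0$, then $z[\ell]$ is interior to $\mathcal Q_{n_\ell}$.
- If $\nu[\ell]$ is interior, then $F_\ell=\{0\}$.
- Otherwise $F_\ell$ is a ray, by the equality case of Cauchy–Schwarz, and $z[\ell]\ne0$.

In each case $z[\ell]-\eta z'[\ell]\in\mathcal Q_{n_\ell}$ for all small $\eta>0$. Then $(z-\eta z')/(1-\eta)$ is a feasible point of the line beyond the endpoint $z$, a contradiction.

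Finally, by uniqueness, $q-q(z^*)$ has a positive minimum $\kappa$ over the feasible points at distance $1$ from $z^*$. Convexity gives $q(z)-q(z^*)\ge\kappa\|z-z^*\|$ for all feasible $z$ farther away. $\square$

As in [8], the main result concerns the infinite sequence obtained without a stopping test. The strict feasibility assumed there always holds for (1).

**Proposition 1.** *Suppose that (1) has a minimizer and that every minimizer is strictly complementary. Let $z^{(0)}\in\mathcal Q$, and let each $z^{(k+1)}$ be an output of Algorithm 1 from $z^{(k)}$.*

*(i) The sequence $z^{(k)}$ converges to the unique minimizer $z^*$.*

*(ii) If $\epsilon>0$ is smaller than every positive slack $c_\ell(z^*)$, then $\mathcal W(z^{(k)})=\mathcal A(z^*)$ for all large $k$. If $\epsilon$ is also smaller than every positive $z^*[\ell]_{n_\ell}$, then $\mathcal W_0(z^{(k)})=\mathcal A_0(z^*)$ and $\mathcal W_+(z^{(k)})=\mathcal A_+(z^*)$ for all large $k$.*

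*Proof.* (i) We suppress the index $k$ on the quantities $z,p,t_C,\tau,y,\alpha_0,\alpha,x,z^+$ of iteration $k$. Each iteration satisfies

$$q(z^*)\le q(z^+)\le q(x)\le q(y)\le q(z).$$

Hence $q(z)-q(y)\to0$ and $q(y)-q(x)\to0$, and the iterates are bounded by Lemma 3. It remains to exclude a limit point $\hat z\ne z^*$. Such a point is nonoptimal. Take $\delta$ and $U$ from Lemma 2, and consider large $k$ along a subsequence on which $z\to\hat z$.

Since $(z,p)\in U$, (5) gives $t_C\ge\delta$. Moreover,

$$q(z)-q(y)\ge2\sigma\delta\min\{\tau,\delta\}.$$

This follows from (6) and the definition of $t_C$ if $\tau\le t_C$, and from (6) and (7) otherwise. Therefore $\tau\to0$. It follows that $y\to\hat z$, so $(y,p)\in U$, and that $\alpha_0\ge\delta/2$.

Now apply (6) and (4) to the path from $y$. Every trial step $\alpha\le\delta$ passes the test (8), so the accepted step satisfies $\beta\delta/2\le\alpha\le1$. By (6) and (8), respectively,

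$$p^T(x-y)\ge\beta\delta^2\qquad\text{and}\qquad\|x-y\|^2\le2\,(q(y)-q(x))\to0 .$$

These are incompatible, because $p$ is bounded.

(ii) By (i), $c_\ell(z^{(k)})\to c_\ell(z^*)$, and this limit is either $0$ or greater than $\epsilon$. So, for large $k$, we have $c_\ell(z^{(k)})\le\epsilon$ exactly when $c_\ell(z^*)=0$. The same reasoning applied to $z^{(k)}[\ell]_{n_\ell}$ identifies $\mathcal A_0(z^*)$, and hence $\mathcal A_+(z^*)$. $\square$

The first bound on $\epsilon$ in (ii) cannot be relaxed. If $0<c_\ell(z^*)\le\epsilon$ for some $\ell$, then the conclusion fails even for the run that starts at $z^*$. The inclusion $\mathcal A(z^*)\subseteq\mathcal W(z^{(k)})$ for large $k$ holds for every $\epsilon>0$, by the same proof.

The statement in [8] omits the Newton phase, but Proposition 1 allows it. Steps 18–22 of [8, Algorithm 3] end each Newton phase at a feasible point no worse than the preceding projected-gradient iterate. Provided that each Newton phase terminates, it is therefore an instance of Step 3 of Algorithm 1.

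## 4 Conclusions

For a solvable problem (1) whose minimizers are all strictly complementary, we proved convergence and finite identification for the projected-gradient phase of [8], subject to condition (7) and the corrected range of $\epsilon$. Strict complementarity serves only to make the minimizer unique, and the identification step needs neither tangent cones nor multipliers. As in [8], identification refers to the working set with $\epsilon>0$. We make no claim about $\mathcal A(z^{(k)})$ itself or about the rate of the Newton phase.

## A Small Examples That Require the Corrections

In both examples $G=I$ and the minimizer is interior, so strict complementarity holds with $\nu=0$.

**Example 1** (the line search). Let $\mathcal Q=\mathbb R_+^2$ and $g=(-1,-1)$, so that $z^*=(1,1)$. From $z=(0,2)$ the path is

$$z(t)=(t,\ \max\{2-t,0\}).$$

Here $t_C=1$, and the only finite positive breakpoint is $t=2$. Since $q(2,0)=q(0,2)=0$, the tests of [8, Algorithm 2] detect no increase before this breakpoint. The slope of $q$ along the path just after it is $1>0$, so the search returns $(2,0)$. By symmetry the next iterate is $(0,2)$, and the method cycles. These steps violate (7).

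**Example 2** (the tolerance). Let $\mathcal Q=\mathcal Q_2$ and $g=(-2,-3)$, so that $z^*=(2,3)$ and $\mathcal A(z^*)=\emptyset$. The bound in [8] is $\epsilon<3$, which permits $\epsilon=2$. But $c_1(z^*)=1$, so every feasible sequence converging to $z^*$ has $\mathcal W(z^{(k)})=\{1\}$ for all large $k$.
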